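# Exact inference in incomplete contingency tables: a dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quasi independence in contingency tables with a fixed number of real variables, where the structural zeroes are the cells outside a fixed region defined by polynomial inequalities with rational coefficients. Assuming the exponential time hypothesis, we determine all regions for which the probability of the observed margins can be computed exactly in polynomial time.

We call these regions stairway decomposable. They are characterized by two conditions on the boundary, and context specific independence reduces them to comparisons along a single linear order. The algorithm for these regions is unconditional. The hypothesis is used only to rule out an algorithm for the others.

**Key words:** exact inference, quasi independence, structural zeroes, context specific independence, truncated data, permanent, complexity dichotomy.

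## 1 Introduction

Eriksen (2005) seeks discrete models that admit exact computation. His decomposable log-linear models are built from context specific independencies and include the block-stairway tables of Bishop *et al.* (1975). Extending Sundberg (1975), he gives the distribution of their sufficient margins in closed form. This leaves open how far exact computation reaches when we ask for an efficient algorithm instead of a formula. We answer that question for quasi independence under any fixed semialgebraic rule for the structural zeroes.

Most earlier work concerns two-way tables. Coons and Sullivant (2021) characterize the patterns of zeroes with a rational maximum likelihood estimate. The distribution of the margins is given by a permanent, which also governs permutation tests for truncated data (Diaconis *et al.* 2001, Tenzer *et al.* 2019). It is computable in polynomial time for patterns of bounded clique-width (Makowsky *et al.* 2006), and Curticapean and Marx (2016) give conditional lower bounds in terms of that width. For patterns between two stairways its complexity was left open by Dyer *et al.* (2017), and Liu and Meng (2026) recently proved #P-completeness. Hardness results for three-way tables are given by De Loera and Onn (2004).

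These results treat particular classes of patterns. Our classification covers every region in every dimension, with lower bounds that rest on the exponential time hypothesis. From three variables on, the boundary curves alone do not decide the matter. One must also know which context specific independencies hold along them.

The final counting step of our algorithm adapts the usual recursion for bounded clique-width, and two-way mosaics correspond to the letter graphs of Petkovšek (2002). For convex planar regions, our boundary graph is the dynamical system of John (1941). The lower bound uses interpolation and Chinese remaindering in the tradition of Valiant (1979), along with Laplace's method, Richardson extrapolation and symplectic transvections. Its main step extracts Gaussian moments exactly from samples of polynomial size.

## 2 Preliminaries and notation

Two examples indicate what the definitions have to capture.

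**Example 2.1.** Suppose that $(x,y)$ is observable only when $x<y$. If $m_\nu$ of the observed $x$-values lie below the $\nu$th smallest $y$-value, the values can be paired in $\prod_\nu(m_\nu-\nu+1)$ ways. Here the boundary ties each value of $x$ to one value of $y$, and to nothing else.

For the band $|x-y|<1$ it ties $x$ to $y=x+1$, this value to $x+2$, and so on without end. ■

**Example 2.2.** Consider

$$T_1=\{x>y^2,\ z>(y-1)^2,\ \max(x,z)>1\},$$
$$T_2=\{x>y^2\ \text{ or }\ z>(y-1)^2\}.$$

Both boundaries tie $y$ to $-y$ through $x$, and to $2-y$ through $z$, so both have endless chains. But in $T_1$ the possible pairs $(x,z)$ form a product set whenever $y\notin(0,1)$. This context specific independence will break the chains. ■

Throughout, *semialgebraic* means defined with rational coefficients. We use the following standard facts (Bochnak *et al.* 1998).

- Semialgebraic sets are closed under first order definitions and have finite decompositions into connected analytic cells.
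- A semialgebraic set has interior points or lies in the zero set of a non-zero rational polynomial.
- Semialgebraic functions of one variable are piecewise analytic and monotone.
- A closed semialgebraic set of codimension at least two does not disconnect a ball.

In particular, a semialgebraic property that holds at a transcendental number holds near it. One that holds almost everywhere holds at all points with algebraically independent coordinates.

**Definition 2.1.**
A **region** is a semialgebraic set $S\subseteq\mathbb R^d$, $d\ge2$, which is the interior of its closure. Every semialgebraic set agrees with a region up to a null set.

A **level** $p$ is a real value of a specified variable $\operatorname{var}(p)\in\{1,\dots,d\}$. It is **generic** if the value is transcendental.

By the facts above, $\partial S$ is the closure of a finite union of connected semialgebraic analytic hypersurfaces, called **walls**, with two properties. Near each point of a wall, $S$ is one side of that wall. Each coordinate of the normal vanishes either everywhere or nowhere on the wall.

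The **variables of a wall** are those with a non-zero normal coordinate. □

### 2.1 The distribution of the margins

A **sample** is a list of $n$ rational points of $S$. Their coordinates span a grid of cells, and we require that no cell lies on $\partial S$. Cells outside $S$ are structural zeroes. Quasi independence is the log-linear model generated by the levels:

$$P(y)=\frac{\theta^y}{f(\theta)},\qquad f(\theta)=\sum_{y}\theta^y .$$

Here $y$ runs through the cells in $S$, and $\theta^y$ is the product of the parameters of the $d$ levels of $y$.

Regard the $nd$ observed coordinates as distinct **items**. Let $Z$ be the number of partitions of the items into $n$ cells of $S$. Write $n(y)$ for the cell counts, $c=(c_p)$ for the margins and $c!=\prod_p c_p!$. A table with these margins arises from $c!/\prod_y n(y)!$ partitions, so

$$P(\text{margins}=c)=\frac{n!\,\theta^c}{c!\,f(\theta)^n}\,Z,\qquad P(\text{table}\mid c)=\frac{c!}{Z\prod_y n(y)!}.\tag{1}$$

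**Definition 2.2.**
The region $S$ **allows exact inference** if $Z$, equivalently the probabilities (1), can be computed in time polynomial in the binary length of the sample. □

The **exponential time hypothesis** (ETH) states that, for some $\delta>0$, 3-SAT in $N$ variables cannot be solved in time $O(2^{\delta N})$. It implies the corresponding statement for 3-colouring of graphs with $N$ vertices (Impagliazzo *et al.* 2001).

## 3 Stairway decomposable regions

A wall with variables $i,j$ projects with rank one to the $(x_i,x_j)$-plane. Its image consists of finitely many strictly monotone arcs and points.

**Definition 3.1.**
Two generic levels are **adjacent** if they form a point of such an image. This does not depend on the choice of walls, and a level has at most $\Delta=\Delta(S)$ neighbours.

The **slice** $S_p$ is the set of values of the other variables that complete $p$ to a point of $S$. If it is not null, there is a unique finest partition $\pi(p)$ of these variables such that

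$$S_p=\prod_{B\in\pi(p)}S_{p,B}\quad\text{up to a null set.}$$

Its members are the **blocks** of $p$. Under quasi independence they are independent in the context $p$. A null slice is given a single block.

The **context graph** $\Gamma(S)$ has vertices $(p,B)$ with $p$ generic and $B\in\pi(p)$. It joins $(p,B)$ and $(q,B')$ when $p$ and $q$ are adjacent, $\operatorname{var}(q)\in B$ and $\operatorname{var}(p)\in B'$.

The region is **stairway decomposable** if

- (D1) every wall has at most two variables, and
- (D2) the connected components of $\Gamma(S)$ have bounded size. □

**Example 3.1.** The region $x<y$ is stairway decomposable, while the band violates (D2). A ball in $\mathbb R^3$ violates (D1).

In $T_1$ a level $y\notin(0,1)$ has two blocks, so the components have at most five vertices. In $T_2$ every level $y$ has one block, and there are infinite components. Thus $T_1$ is stairway decomposable and $T_2$ is not. ■

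**Example 3.2.** Consider the ellipse $x^2-2\rho xy+y^2<1-\rho^2$, with $\rho=\cos\vartheta\in(-1,1)$ rational. The level $\cos u$ is adjacent to $\cos(u\pm\vartheta)$. So (D2) holds exactly when $\vartheta/\pi$ is rational, that is, when $\rho\in\{0,\pm\frac12\}$. ■

To describe the structure of these regions we allow incomplete cells.

**Definition 3.2.**
In an **extended region**, each variable ranges over a finite disjoint union of open intervals together with a symbol $*$ of measure one, meaning "absent". A region is given on each product of intervals and symbols $*$. Walls, adjacency and blocks are defined as before. Now $Z$ counts partitions of the items into groups that have at most one item of each variable and lie in the region when completed by $*$.

To **split** the variable $l$, cut its range into finitely many intervals on which $\pi$ is constant. Replace each interval by one copy for each block $B$. A point whose $l$th coordinate is the $B$-copy of $p$ lies in the new region if its coordinates in $B$ lie in $S_{p,B}$ and its remaining coordinates are $*$. Points with $l$th coordinate $*$ are unchanged. Null sets are neglected.

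An extended region is a **mosaic** if its ranges can be cut into finitely many intervals, called **types**, each with a semialgebraic homeomorphism onto $(0,1)$, called its **clock**, such that membership depends almost everywhere only on the types present and the order of their clocks. □

Splitting preserves $Z$ for algebraically independent items, when each item of variable $l$ is replaced by its copies. Indeed, a group containing $p$ breaks into one group for each block, and any choice of such groups fits together again.

The following is proved in appendix A.

**Theorem 3.1.** *If $S$ is stairway decomposable, then splitting the variables $1,\dots,d$ in turn produces a mosaic.*

## 4 Inference for incomplete tables

The first result is proved in appendix A.2 and the second in appendices B and C.

**Theorem 4.1.** *Every stairway decomposable region allows exact inference.*

**Theorem 4.2.** *Suppose that a region allows exact inference and is not stairway decomposable. Then there is a constant $\gamma$ such that, for every fixed $k$, the $k$-cliques of a graph with $N$ vertices can be counted in time $O(N^\gamma)$. In particular ETH is false.*

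Together they give the classification.

**Theorem 4.3.** *Assume ETH. A region $S\subseteq\mathbb R^d$ allows exact inference if and only if it is stairway decomposable.*

**Example 4.1.** Under ETH, $T_1$ allows exact inference and $T_2$ does not. The ellipse allows it for $\rho=\frac12$ but not for $\rho=\frac13$. ■

## 5 Concluding remarks

Within the present setting, and under ETH, context specific independence and comparison along one linear order account for all cases of exact inference.

The theorem concerns exact values of (1) in the worst case. It makes no claim about approximation, typical samples or tail probabilities of particular test statistics. The exponent in theorem 4.1 depends on the region. Vector-valued variables and models with interaction terms are not covered. We also leave open whether every intractable region is #P-hard.

## A Properties of stairway decomposable regions

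The first lemma holds for extended regions and is used in both halves of the classification.

**Lemma A.1.** *Let $p$ be a generic level of variable $i$, and let $B\in\pi(p)$ contain the variable of a neighbour of $p$. There is an interval $J$ around $p$, on which $\pi$ is constant, with the following property. If $q$ is generic, $\operatorname{var}(q)\notin B\cup\{i\}$, and $S_q\cap\{x_i\in J\}$ is not null, then $B\cup\{i\}$ lies in one block of $q$.*

*Proof.* Near a point of the wall joining $p$ to its neighbour, $S$ is one side of a strictly monotone curve in variables $i$ and $j\in B$. Hence the sets $S_{p',B}$ differ pairwise by non-null sets, for $p'$ in a small interval $J$ with rational endpoints.

Let $B_0$ be the block of $q$ containing $i$. Then $S_q$ is the product of a set in the variables $B_0$ and a set $U$ in the others. For a set of $p'\in J$ of positive measure, the slice of $S_q$ at $p'$ is non-null and has both $S_{p',B}$ and $U$ as factors. So $S_{p',B}$ is the product of a set in the variables $B\cap B_0$ and the essential projection of $U$ to $B\setminus B_0$.

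Since $B$ is a block, one of these two sets of variables is empty. If $B\cap B_0$ were empty, $S_{p',B}$ would not depend on $p'$. Thus $B\subseteq B_0$. □

### A.1 Proof of theorem 3.1

Consider the splitting of one variable $l$.

*No new adjacencies arise.* Take a new wall with at least two variables, in the part where $x_l$ is a $B$-copy. Choose a point on it with $x_l$ generic, and a rational box inside the other factors of the old slice at $x_l$. Up to a null set the box remains inside these factors when $x_l$ moves slightly. So the old region is locally a cylinder over the new one and has the corresponding wall. Where $x_l=*$ nothing changes. Thus (D1) is preserved, and adjacent new levels come from adjacent old ones.

*Separated neighbours remain separated.* Let $p$ be a generic level of variable $i\ne l$, with two neighbours whose variables lie in different old blocks. One of these blocks, say $B$, does not contain $l$.

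For $p'\in J$, the new slice at $p'$ is obtained from the old one by replacing with $*$ the coordinates outside the block of $x_l$ that contains $i$, and replacing $x_l$ with its copy. By lemma A.1 this leaves the coordinates in $B$ untouched. Hence $S_{p',B}$ is still a factor for almost all $p'\in J$, and therefore for $p$. The two variables remain in different blocks.

After all $d$ splittings, the neighbours of any copy of $p$ therefore have their variables in a single original block $B$. Sending that copy to $(p,B)$ maps the non-isolated part of the final adjacency graph homomorphically to $\Gamma(S)$, with fibres of size less than $d$. By (D2), the final adjacency graph has bounded components.

*Construction of the clocks.* Apart from finitely many points, the projected walls are the graphs of finitely many monotone homeomorphisms $\varphi:I\to I'$ between open intervals. Join every $x\in I$ to $\varphi(x)$. The components are still bounded, since a finite subtree can be moved slightly so that its vertices become generic and stay distinct.

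Cut the ranges at all points of the components that contain an endpoint of some $I$ or $I'$, or the position of a one-variable wall. There are finitely many cuts. Each $\varphi$ now maps the resulting intervals in its domain onto such intervals.

A composition of the maps $\varphi^{\pm1}$ that takes an interval onto itself has finite orbits. If it is increasing, it is therefore the identity. So each interval has at most one decreasing composition, which has a single fixed point. Cut also at the components of these fixed points. Every composition taking an interval onto itself is then the identity.

Choose a clock on one interval in each connected class, and transport it by the maps $\varphi^{\pm1}$. Within a product of types, all walls now lie where two clocks agree. Each set on which the clocks have a given strict order is connected, so membership is constant on it. □

### A.2 Proof of theorem 4.1

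Add $\eta_\nu$ to the $\nu$th item, where $1\gg\eta_1\gg\eta_2\gg\dots>0$ are algebraically independent. No cell lies on $\partial S$, so $Z$ is unchanged. We may now pass to the mosaic.

Types and comparisons of clocks are determined by signs of fixed polynomials in one or two items. These signs are read from the dominant non-zero Taylor coefficient, so the $\eta_\nu$ are never computed. Sort the items by their clocks. Ties occur only between copies of one item, which never share a group.

Process the items in this order. The state records, for each sequence of at most $d$ types of distinct variables, how many groups formed so far have that sequence. A new item starts a group or joins an existing one, and the number of choices of each kind is given by the state. At the end, add the counts of the states in which all sequences are admissible. The number of sequences is fixed, so there are polynomially many states. □

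## B Gaussian moments from a long path

In this appendix $S$ satisfies (D1), violates (D2) and allows exact inference. Fix $K\ge2$. Constants may depend on $S$ and $K$, but **the exponent of every polynomial bound is independent of $K$**. Finite data depending only on $S$ and $K$ are built into the algorithms.

### B.1 Words and their polynomials

Since $\Gamma(S)$ has bounded degree and unbounded components, it contains a path

$$(p_0,B_0),(p_1,B_1),\dots,(p_{K+1},B_{K+1})$$

which is a shortest path between its ends. Call its levels *letters*. They are transcendental and algebraic over the value $t_0$ of $p_0$. Each letter is thus $p(t_0)$ for a semialgebraic function $p(t)$, analytic with non-zero derivative near $t_0$. We call $t$ the *time*. For adjacent letters $p,q$, the projected walls near $(p,q)$ consist of the curve $(p(t),q(t))$.

A *background* is a finite set $V$ of levels algebraically independent over $\mathbb Q(t_0)$. Consider cells made of background levels and levels $p(t)$, with times in a small *window* around $t_0$. Such a cell can meet $\partial S$ only when two adjacent letters have equal times. So membership in $S$ depends only on the background levels, the letters, and the time order of adjacent letters.

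Take an indeterminate $\xi_v$ for each $v\in V$. For a word $w$, placed at increasing times in the window, put

$$L_w(\xi)=\sum_y\xi^y,$$

summed over the completions $y$ of $w$ to a cell of $S$ by background levels. This is zero if $w$ repeats a variable. Extend $L$ linearly and write $[u,v]=uv-vu$. Exchanging consecutive letters that are not adjacent levels does not change $L_w$. We say that a polynomial *involves* variable $i$ if it involves some $\xi_v$ with $\operatorname{var}(v)=i$.

Let $P_{p,B}$ be the generating polynomial of the background points in $S_{p,B}$. The factorization of $S_p$ gives

$$L_p=\prod_{B\in\pi(p)}P_{p,B},\qquad L_{[p,q]}=g\,\frac{L_p}{P_{p,B}}\quad\text{if }\operatorname{var}(q)\in B,\tag{2}$$

where $g$ involves only variables in $B\setminus\{\operatorname{var}(q)\}$.

Enlarge the background so that all $P_{p,B}$ are irreducible and $L_{[p,q]}\neq0$ for adjacent letters. For the first property, note that a factorization of $P_{p,B}$ makes its support a product set over a bipartition of $B$, which finitely many generic points rule out. For the second, take levels near the other coordinates of a point of the wall. Both properties persist under further enlargement.

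For $1\le a\le K$, with $p=p_a$ and $q=p_{a+1}$, define

$$\gamma_a=-\frac{L_pL_q}{L_{[p,q]}},\qquad X_a=L_q\,p+L_p\,q+\gamma_a[p,q],\qquad \omega_{ab}=L_{[X_a,X_b]}.$$

Thus $X_a$ is a combination of words with coefficients in $\mathbb Q(\xi)$. It is symmetric in $p$ and $q$.

**Lemma B.1.** *The background can be enlarged so that $\omega_{a,a+1}\ne0$ for $1\le a<K$.*

*Proof.* Non-vanishing persists under enlargement, as one sees by setting the new indeterminates to zero. So fix $a$. Write $h,p,q,r$ for $p_{a-1},\dots,p_{a+2}$, write $B_h,B_p,B_q,B_r$ for their blocks on the path, and write $P_p,P_q,P_r$ for the corresponding polynomials.

*We can arrange that $P_p\ne P_r$.* Otherwise $B_p=B_r=B$ and $S_{p,B}=S_{r,B}$ up to a null set. By genericity the same holds for $p(t)$ and $r(t)$ near $t_0$. So $S_{r(t),B}$ has a boundary moving with $h(t)$. Choosing a rational box in the other factors of $S_r$ shows that $r$ is adjacent to $h$.

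Let $B'$ be the block of $h$ containing $\operatorname{var}(r)$. If $B'=B_h$, the path has a shortcut. If $B'\neq B_h$, apply lemma A.1 to $(h,B')$ and the level $p$. It gives $\operatorname{var}(r)\in B_p=B_r$, which is impossible.

Having arranged $P_p\ne P_r$, add two background levels $r(t_-)$ and $r(t_+)$ from the current window, with $t_-<t_0<t_+$, and shrink the window. Let $\partial$ be the difference of the partial derivatives in their indeterminates. Then $\partial L_u=\pm L_{[r,u]}$ for every letter $u$.

Put $G=L_{[p,q]}$ and $G'=L_{[r,q]}$. Words containing $q$ twice contribute nothing, so expansion gives

$$\omega_{a,a+1}=L_q\,(GL_r-G'L_p)+L_q^2\,\frac{F}{GG'}$$

with $F$ a polynomial. Suppose this vanishes. The irreducible factor $P_q$ of $L_q$ involves both $\operatorname{var}(p)$ and $\operatorname{var}(r)$. It therefore divides none of $G,G',L_p,L_r$. Using (2), we get

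$$gP_r-g'P_p=RP_q\tag{3}$$

for a polynomial $R$. Here $g,g'$ are non-zero and involve only variables of $B_p$ and $B_r$, respectively, other than $\operatorname{var}(q)$.

*We claim that $R=0$.* If $\operatorname{var}(p)\notin B_r$, the left side of (3) does not involve $\operatorname{var}(p)$, and the claim follows. The case $\operatorname{var}(r)\notin B_p$ is symmetric.

In the remaining case $p$ and $r$ are not adjacent, since the path is shortest. Thus $\partial P_p=0$, whereas $\partial P_q\ne0$. By degrees, $R$ involves neither $\operatorname{var}(p)$ nor $\operatorname{var}(r)$. Applying $\partial$ to (3) gives

$$(\partial g)P_r=R\,\partial P_q .$$

The irreducible $P_r$ involves both $\operatorname{var}(p)$ and $\operatorname{var}(q)$. But $R$ does not involve the first, and $\partial P_q$ does not involve the second. Hence $R=0$.

Now $P_p$ divides $gP_r$ but not $g$. Both $P_p$ and $P_r$ are irreducible with coefficients zero or one, so $P_p=P_r$, a contradiction. □

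Let $V_0$ be the background of lemma B.1. Add a set $W$ of levels from its window, whose word contains every word of length at most $d$ as a subsequence. Put $V=V_0\cup W$ and shrink the window again.

Fix positive integers $\theta=(\theta_v)_{v\in V}$ at which all $L_{[p_a,p_{a+1}]}$ and $\omega_{a,a+1}$ are non-zero. From now on $\gamma_a$, $\omega_{ab}$ and the coefficients of $X_a$ are evaluated at $\theta$.

The background levels may now be replaced by nearby rationals without changing any $L_w$. Any word can then be realized by rational levels in polynomial time.

### B.2 Computing the moments

**Lemma B.2.** *There is a rational $K\times K$ matrix $\beta$ with $\beta-\beta^{\mathsf T}=\omega$ for which the following can be done in polynomial time. Given $a_1,\dots,a_m\in\{1,\dots,K\}$ and integers $\mu_1,\dots,\mu_m$ in unary, compute*

$$H=\sum_{\mathcal M}\ \prod_{\{\nu<\nu'\}\in\mathcal M}\beta_{a_\nu a_{\nu'}}\prod_{\nu\text{ unmatched}}\mu_\nu ,\tag{4}$$

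*where $\mathcal M$ runs through all matchings of $\{1,\dots,m\}$.*

*Proof.* **Step 1: an integral for $Z$.** For each letter $p$ fix a completion $y(p)$ in $V_0$. Given a word $w$ of length $N$ and a positive integer $C$, form the following sample. Each background cell $y\in S$ occurs $C\theta^y$ times. Each letter $p$ of $w$ occurs once, at its own time, completed by $y(p)$.

Identify cells and completions with their incidence vectors on $V$. The background margins are

$$c=C\sum_y\theta^y\,y+\alpha,$$

where $\alpha$ is the sum of the completions. With $f=L_\emptyset$, the number $Z/c!$ is the coefficient of $\xi^c$ in

$$e^{f(\xi)}\sum_\sigma\prod_{A\in\sigma}L_{w|A}(\xi),$$

where $\sigma$ runs through the partitions of the positions of $w$.

Put $s=C^{-1/2}$ and apply Cauchy's formula on the torus $\xi=C^{1/d}\theta e^{i\phi}$. Since $L_{w|A}$ has degree $d-|A|$, we obtain

$$\frac{Z\,\theta^c}{c!}\Big(\frac Ce\Big)^{Cf(\theta)}=\int g(s,\phi)\,e^{\Phi(\phi)/s^2}\,d\phi,\tag{5}$$

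where

$$g=e^{-i\alpha\cdot\phi}\sum_\sigma s^{2(N-|\sigma|)}\prod_{A\in\sigma}L_{w|A}(\theta e^{i\phi}),\qquad \Phi=\sum_y\theta^y\big(e^{iy\cdot\phi}-1-iy\cdot\phi\big).$$

Let $\Lambda$ be the closed subgroup on which $e^{iy\cdot\phi}=1$ for all background cells $y\in S$. We check that $g$ is $\Lambda$-invariant. For $\phi\in\Lambda$, all copies in $W$ of a letter $p$ have the same coordinate $\phi_p=-y(p)\cdot\phi$ modulo $2\pi$. Any cell containing letters of $w$ has a counterpart in $V_0\cup W$ with the same $V_0$-levels and the same word in the window of $V_0$. So translation by $\phi$ multiplies $L_{w|A}$ by $\prod_{p\in w|A}e^{-i\phi_p}$. The factor $e^{-i\alpha\cdot\phi}$ cancels the total.

We may therefore integrate over the quotient torus, of dimension $\rho$ say. On a fundamental domain around zero,

$$\operatorname{Re}\Phi\le-\kappa|\phi|^2,\qquad \Phi=-\tfrac12\Psi(\phi)+O(|\phi|^3),\tag{6}$$

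where $\kappa>0$ and $\Psi(\phi)=\sum_y\theta^y(y\cdot\phi)^2$ is positive definite and rational.

**Step 2: choice of the word.** Let $w$ consist of $m$ segments. The $\nu$th is $p^{u_\nu}q\,p^{M-u_\nu}$, where $p=p_{a_\nu}$ and $q=p_{a_\nu+1}$.

Moving $q$ past one $p$ affects only partitions in which these two share a part. The change is the same for each copy of $p$, since a contributing part contains at most one of them. Hence both sides of (5) are affine in each $u_\nu$. The segment acts as

$$(qp+u_\nu[p,q])\,p^{M-1},$$

where $[p,q]$ is treated as a single letter carrying a factor $s^2$.

We extrapolate (5) to

$$u_\nu=\frac{\gamma_{a_\nu}}{s^2}+\frac{\mu'_\nu}{s},\qquad \mu'_\nu=\frac{\mu_\nu}{L_{[p,q]}(\theta)}.$$

To do so, let $D_0$ be a constant common denominator of the $\gamma_a$ and $\mu'_\nu$, and restrict to

$$u_\nu=z_0+z_1D_0\gamma_{a_\nu}+z_2D_0\mu'_\nu.$$

This gives a polynomial of degree at most $m$ in $z_0,z_1,z_2$. It is determined by an integer grid of $(m+1)^3$ points with $0\le u_\nu\le M$, where $M$ is polynomial and independent of $C$.

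From now on $g$ denotes the extrapolated function. In it the letter $[p,q]$ has weight $\gamma_{a_\nu}+s\mu'_\nu$. Thus $g$ is a polynomial in $s$ and a trigonometric polynomial in $\phi$. For complex $|s|\le1$ and $|\operatorname{Im}\phi|\le1$ we have $|g|\le A_0$, with $\log A_0$ polynomially bounded.

**Step 3: the leading term.** Call $qp$ or $[p,q]$ the *core* of a segment. If the core letters are singletons of $\sigma$, the two alternatives sum to

$$L_pL_q+(\gamma_{a_\nu}+s\mu'_\nu)L_{[p,q]}=s\mu_\nu+i\lambda_{a_\nu}(\phi)+\text{higher order terms}.$$

Here $\lambda_a$ is a rational linear form on the quotient. The constant term vanishes by the choice of $\gamma_a$.

Suppose the non-singleton parts have total excess $e=\sum(|A|-1)$. They carry a factor $s^{2e}$ and meet at most $2e$ cores. Equality holds only when they are pairs joining $2e$ distinct cores. Summing over the letters chosen in the two cores, a pair $\nu<\nu'$ has leading weight $s^2L_{X_{a_\nu}X_{a_{\nu'}}}(\theta)$.

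So $g$ vanishes to order at least $m$ at $(s,\phi)=(0,0)$. Its part of degree $m$ is

$$g_m=A_1\sum_{\mathcal M}\ \prod_{\{\nu<\nu'\}\in\mathcal M}s^2L_{X_{a_\nu}X_{a_{\nu'}}}(\theta)\prod_{\nu\text{ unmatched}}\big(s\mu_\nu+i\lambda_{a_\nu}(\phi)\big),$$

where $A_1=\prod_\nu L_{p_{a_\nu}}(\theta)^{M-1}$ is a positive integer.

Let $\psi$ be Gaussian with density proportional to $e^{-\Psi/2}$, and define

$$\beta_{ab}=L_{X_aX_b}(\theta)-E\,\lambda_a(\psi)\lambda_b(\psi).$$

Then $\beta$ is rational and $\beta-\beta^{\mathsf T}=\omega$. Wick's formula gives $E\,g_m(1,\psi)=A_1H$.

**Step 4: computing the limit exactly.** Put

$$J(s)=s^{-m-\rho}\int g\,e^{\Phi/s^2}d\phi=\int s^{-m}g(s,s\psi)\,e^{\Phi(s\psi)/s^2}d\psi .$$

When $1/s$ is a polynomially bounded integer, (5) lets us compute $J(s)$ to polynomially many digits. Its limit at zero is $J_0=\kappa_0A_1H$, where $\kappa_0=\int e^{-\Psi/2}d\psi$.

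Let $R$ be an integer exceeding $2m$, $\log_2A_0$ and a sufficiently large constant. By the Schwarz lemma,

$$|s^{-m}g(s,s\psi)|\le A_0(1+|\psi|)^m$$

for complex $|s|\le(1+|\psi|)^{-1}$. For larger real $s\le1$ the same bound is immediate. Hence, by (6), restricting the integral to $|\psi|\le R$ changes it by at most $R^{-R/3}$, uniformly for $0\le s\le R^{-4}$.

The restricted integral is holomorphic for $|s|\le R^{-3}$ and is $O(A_0(1+R)^m)$ there. So on $[0,R^{-4}]$ it is within $R^{-R/3}$ of its Taylor polynomial of degree $R-1$.

Extrapolate $J$ to zero from the nodes $s_j=1/(jR^4)$, $1\le j\le R$. The Lagrange weights are $\pm j^R\binom Rj/R!$, and their absolute values sum to at most $(2e)^R$. We obtain $J_0$ with error at most $2^{-R}$, using only $C\le R^{10}$.

The empty word gives $\kappa_0$ in the same way. Finally, $H$ has polynomial binary length and a known denominator. A polynomially bounded $R$ therefore determines it by rounding. □

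## C Proof of theorem 4.2

**Lemma C.1.** *In the setting of appendix B, suppose that $\operatorname{rank}\omega\ge8k$. Then $k$-cliques can be counted in polynomial time, with an exponent independent of $K$ and $k$.*

*Proof.* View $\beta$ and $\omega$ as bilinear forms on $\mathbb Q^K$, with basis $e_1,\dots,e_K$. For vectors $v_1,\dots,v_m$, let $\langle v_1\cdots v_m\rangle$ be the sum over perfect matchings of $\prod_{\nu<\nu'}\beta(v_\nu,v_{\nu'})$, the product being over matched pairs. This defines a linear functional on the algebra with relations $uv-vu=\omega(u,v)$. Lemma B.2 computes

$$\big\langle(e_{a_1}+\mu_1)\cdots(e_{a_m}+\mu_m)\big\rangle .$$

**Step 1: polynomials in basis vectors.** We compute $\langle g_1(e_{a_1})\cdots g_m(e_{a_m})\rangle$ for rational polynomials $g_\nu$, given by their lists of coefficients in binary. Let $D$ be the sum of their degrees. By interpolating in a constant added to all $g_\nu$, and rescaling, we may assume $g_\nu(0)=1$.

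Taking logarithms and solving a Vandermonde system gives rational $h_{\nu j}$ with

$$g_\nu(z)\equiv\prod_{j=1}^D(1+z/j)^{h_{\nu j}}\pmod{z^{D+1}}.$$

The required value is the sum of the coefficients of $t^0,\dots,t^D$ in

$$\Big\langle\prod_\nu\prod_j(1+te_{a_\nu}/j)^{h_{\nu j}}\Big\rangle.\tag{7}$$

Let $\ell>D$ be a prime dividing no denominator of $\beta$, the $h_{\nu j}$ or the $g_\nu$. These coefficients are polynomials in the $h_{\nu j}$ with denominators prime to $\ell$. Modulo $\ell$ we may thus replace each exponent by its residue in $\{0,\dots,\ell-1\}$.

Then (7) is a polynomial in $t$, which lemma B.2 evaluates at $t=1,\frac12,\frac13,\dots$. Interpolation gives its coefficients. Polynomially many primes of polynomial size recover the required value by Chinese remaindering.

**Step 2: polynomials in other vectors.** Let $\mathcal G$ be the group generated by the transvections $v\mapsto v+\lambda\,\omega(e_a,v)e_a$, $\lambda\in\mathbb Q$. Let $\mathcal O$ be the set of scalar multiples of the images of basis vectors under $\mathcal G$.

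Step 1 extends to any fixed finite subset of $\mathcal O$. Indeed, as formal series in $t$,

$$e^{\lambda te_a^2/2}\,v\,e^{-\lambda te_a^2/2}=v+\lambda t\,\omega(e_a,v)e_a .$$

Conjugating each $g_\nu(e_{a_\nu})$ by a fixed product of such exponentials turns the moment into a polynomial in $t$ of degree $O(D)$. Its coefficients are unchanged if the exponentials are truncated at that order. Step 1 and interpolation compute them, and we set $t=1$.

Moreover, $\mathcal O$ contains every vector outside $\ker\omega$. Transvections along members of $\mathcal O$ lie in $\mathcal G$, by conjugation. So $u,v\in\mathcal O$ and $\omega(u,v)\ne0$ imply $u+v\in\mathcal O$. Since $\omega_{a,a+1}\ne0$, adding one coordinate at a time shows that $\mathcal O$ contains all vectors outside finitely many hyperplanes. Any $v\notin\ker\omega$ is a sum $u+(v-u)$ of two such vectors with $\omega(u,v)\ne0$.

**Step 3: cliques.** Let $U$ be a complement of $\ker\omega$. Choose pairs $y_j,z_j\in U$, $1\le j\le k$, with $\beta(z_j,y_j)=1$, such that $\beta$ vanishes in both orders between different pairs. This is possible because $j<k$ pairs impose at most $4j<\frac12\dim U$ linear conditions on the next. The form $\omega$, and hence $\beta$, cannot vanish on the remaining subspace.

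The functional factorizes over the pairs, and the $y_j$ commute. We have

$$\langle e^{uz_j}e^{vy_j}\rangle=\exp\big(\tfrac12\beta(z_j,z_j)u^2+uv+\tfrac12\beta(y_j,y_j)v^2\big).$$

So the matrix $(\langle z_j^ay_j^b\rangle)_{0\le a,b\le D}$ is a product of two invertible triangular matrices.

Given a graph on $\{1,\dots,N\}$, take $D=kN^2$. Solve for polynomials $w_j$ of degree at most $D$ with

$$\langle w_j(z_j)\,q(y_j)\rangle=\sum_{v=1}^Nq(2^v)\qquad\text{whenever }\deg q\le D.$$

Choose $g$ of degree at most $N^2$ such that $g(2^u+2^v)$ is one if $uv$ is an edge and zero otherwise, including when $u=v$. Then

$$\Big\langle\prod_jw_j(z_j)\prod_{i<j}g(y_i+y_j)\Big\rangle$$

is $k!$ times the number of $k$-cliques. The vectors $z_j$ and $y_i+y_j$ are non-zero elements of $U$, so step 2 computes this number. □

We now prove the theorem.

*Suppose that (D1) holds and (D2) fails.* By lemma B.1, $\omega$ has no zero row. Also $\omega_{ab}=0$ unless a letter of $X_a$ is adjacent to a letter of $X_b$. A level occurs at fewer than $d$ vertices of the path, so each column has at most $4d\Delta$ non-zero entries. The supports of a basis chosen from the columns cover all rows, whence

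$$\operatorname{rank}\omega\ge\frac{K}{4d\Delta}.$$

Lemma C.1 applies with $K=32d\Delta k$, for every $k$.

*Suppose that (D1) fails.* Choose an algebraic point $x^0$ on a wall whose variables include $1,2,3$, after renumbering. Locally $S=\{F>0\}$, where $F$ is analytic and semialgebraic, with non-zero partial derivatives $F_1,F_2,F_3$ at $x^0$. Consider

$$S'=\{x+y<0\}\cup\{x+y<1,\ z>0\}\subseteq\mathbb R^3.$$

This region satisfies (D1). It violates (D2), since $x$ is adjacent to both $y=-x$ and $y=1-x$.

Given a sample from $S'$, replace each $z$ by $\bar z=-1$ if $z>0$, and by $\bar z=0$ otherwise. Then $x+y+\bar z$ is non-zero on all cells and is negative exactly on those in $S'$. Map the sample by

$$(x,y,\bar z)\mapsto x^0-\eta\,(x/F_1,\ y/F_2,\ \bar z/F_3,\ 0,\dots,0).$$

On the image cells, $F=-\eta(x+y+\bar z)+O(\eta^2(1+x^2+y^2))$. A sufficiently small $\eta$ of polynomial binary length, followed by rational rounding of the levels, gives a sample from $S$. Its value of $Z$ is $(n!)^{d-3}$ times the original one. So $S'$ allows exact inference, and the first case applies to $S'$.

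*The consequence for ETH.* Divide the $N$ vertices of a graph into $k$ nearly equal parts. Form a new graph whose vertices are the proper 3-colourings of the parts, joining compatible colourings of different parts. It has at most $k3^{\lceil N/k\rceil}$ vertices, and it has a $k$-clique exactly when the original graph is 3-colourable. Since $k$ is arbitrary and $\gamma$ is fixed, 3-colouring can be solved in time $O(2^{\delta N})$ for every $\delta>0$. Hence ETH is false. □
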